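\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\Win}{\mathcal{W}}
\newcommand{\lik}{\mathit{lik}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sV}{\mathsf{Var}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}

\title{Marginal Likelihood Tunes the Penalized Profile Sampler\\
in Concave Partly Linear Models,\\ and Cross-Validation Can Fail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The penalized profile sampler of Cheng and Kosorok draws inference on a
Euclidean parameter after a nuisance function has been maximized out of a
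penalized likelihood. Its authors left open how to choose the smoothing
parameter, and how the method compares at second order with a fully Bayesian
one. We answer both questions for partly linear models with a smooth, strictly
concave log-likelihood, bounded covariates and a Sobolev penalty on a function
of $d$ variables. The smoothing parameter ranges over effective dimensions
between a small power of $n$ and $\sqrt n$. If it is chosen by marginal
likelihood or given a diffuse hyperprior, then the profile sampler and the
posterior under the matching Gaussian prior both satisfy the efficient
Bernstein--von Mises theorem. This holds uniformly over balls in which the
nuisance function and the least favorable direction have unknown Sobolev
smoothness above $d/2$, with no self-similarity condition and no extra
undersmoothing. The threshold for the least favorable direction cannot be
lowered. In contrast, $K$-fold cross-validation gives limiting coverage zero at
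very smooth nuisance functions that satisfy natural boundary conditions and are
not orthogonal, in the penalty, to that direction. The proofs rest on an explicit
second order expansion of both posteriors that is uniform in the smoothing
parameter. In logistic regression it shows that neither method dominates the
other.
\end{abstract}

\section{Introduction}

A partly linear model has a parameter of interest $\theta\in\R^p$ and a nuisance
function $\eta$ of $d$ variables. One observation $X=(Y,W,Z)$ has log-likelihood
$\ell(X;\theta^\top W+\eta(Z))$. For $n$ independent observations and an integer
$k>d/2$, the penalized log-likelihood is
\begin{equation}\label{penlik}
\log\lik_\lambda(\theta,\eta)=\sum_{i=1}^n\ell\big(X_i;\theta^\top W_i+\eta(Z_i)\big)
-\frac n2\lambda^2J^2(\eta),\qquad
J^2(\eta)=\sum_{|\mathbf j|=k}\int(\partial^{\mathbf j}\eta)^2 .
\end{equation}
The smoothing parameter $\lambda$ leaves $\eta$ with about
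$D_\lambda=\lambda^{-d/k}$ degrees of freedom, and we call $D_\lambda$ the
effective dimension. The penalized profile sampler maximizes $\lik_\lambda$ over
$\eta$, multiplies the result by a prior for $\theta$, and treats the product as
a posterior density. Integrating over $\eta$ instead gives the fully Bayesian
posterior under the Gaussian prior that corresponds to the penalty.

Cheng and Kosorok \cite{CK} introduced this sampler, building on \cite{LKF} and
on the theory of penalized estimators in \cite{MvdG}. They treat general
semiparametric models with $d=1$, and both of their examples are partly linear.
They assume that the true function $\eta_0$ and the least favorable direction
$h_0$ have finite penalty, and that
\begin{equation}\label{ckrange}
\lambda=o_P(n^{-1/4}),\qquad \lambda^{-1}=O_P(n^{k/(2k+1)}).
\end{equation}
The sampler is then normal and efficiently centered, with error
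$O_P(n^{1/2}\lambda^2)$. They suggest cross-validation as a practical way to
obtain $\lambda$, and they end by asking how $\lambda$ should be selected. They
also ask for a higher order comparison with a fully Bayesian procedure, expecting
that a suitable prior on $\eta$ would lose no accuracy.

Earlier work gives reason for caution about automatic selection. For Gaussian
errors, Rice \cite{Rice} showed that smoothing which suits $\eta$ can leave a
bias in $\theta$ larger than its standard error. The usual remedies are to
undersmooth deliberately or to change the estimator \cite{Speck,ChenShiau}.
Wahba \cite{Wahba85} found that marginal likelihood smooths very regular
functions less than cross-validation does. Its Laplace approximation is now a
standard way to tune penalized likelihoods \cite{Wood}, and its performance for
estimating $\eta$ is well understood \cite{SVZ,RS}.

The Bayesian literature meets the same difficulty. Semiparametric Bernstein--von
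Mises theorems ask that the prior be insensitive to a shift in the least
favorable direction \cite{Cas,BK}; an infinitesimal version of this condition is
developed in \cite{Rosa}. Priors that adapt to $\eta_0$ can violate it
\cite{RR,CR}. Yang, Cheng and Dunson \cite{YCD} bound the second order error by
$\sqrt n$ times the squared contraction rate, up to logarithms. To obtain
adaptation they recenter the prior of $\eta$ by a quantity that depends on
$\theta$. The closest positive result that we know for an unmodified adaptive
Gaussian prior is due to Ray \cite{Ray}. In the conjugate white noise model, with
the regularity of the prior learned from the data, he obtains a Gaussian limit in
Sobolev spaces of order below $-1/2$, and hence for smooth linear functionals.

This paper treats the unmodified procedures in nonlinear models. Throughout,
$\ell$ is smooth and strictly concave, the covariates are bounded, and $\lambda$
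ranges over $n^\kappa\le D_\lambda\le\sqrt n$ for a small $\kappa>0$. Under the
assumptions of section~\ref{assump} we reach the following conclusions.
\begin{itemize}
\item[1.] \emph{Marginal likelihood.} Let $\lambda$ maximize the marginal
likelihood or its Laplace approximation, or give it a diffuse hyperprior. Then
both posteriors are asymptotically normal and efficient whenever $\eta_0$ and
$h_0$ have Sobolev smoothness above $d/2$. Neither needs finite penalty, and the
result is uniform over Sobolev balls. The threshold $d/2$ for $h_0$ is sharp. If
$0<J(\eta_0)<\infty$, the selected $\lambda$ has order $n^{-k/(2k+d)}$, which for
$d=1$ is the most accurate choice allowed by (\ref{ckrange}).
\item[2.] \emph{Cross-validation.} Suppose that $\eta_0$ has $2k$ derivatives and
satisfies the natural boundary conditions, and that $J(\eta_0,h_0)\neq0$. Then
credible intervals tuned by $K$-fold cross-validation have coverage tending to
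zero.
\item[3.] \emph{Profiling against integrating.} The centers of the two posteriors
have explicit second order biases, which differ by a single term. In logistic
regression with $\theta_0\ne0$ and $\eta_0,h_0$ of finite penalty, either method
can be the more accurate. Under undersmoothing, integration asymptotically at
least doubles the bias.
\end{itemize}

The main obstacle to the first conclusion is the smoothing bias. It is usually
bounded by the product of the approximation errors for $\eta_0$ and $h_0$. That
bound is not enough here. When $\eta_0$ is irregular across scales, the selected
dimension may be far too small to approximate $h_0$ well. We use instead the fact
that the selected $\lambda$ has beaten \emph{every} smaller value. This limits the
signal left unfitted at each finer scale to the noise level at that scale, and
the resulting contributions to the bias are summable when $h_0$ has smoothness
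above $d/2$. The inequalities obtained resemble those that Lepski's method
imposes by design \cite{Lep}. Because the marginal likelihood retains the
penalty, they also control the shrinkage at coarse scales, which is where
cross-validation fails. Our linearization of the fit is of the kind used in
\cite{CoxOS,ChengShang}.

Section 2 introduces the examples. Section 3 defines the procedures and lists the
assumptions. Section 4 gives the second order expansion and the rate of the
selected smoothing parameter. The main results are in section 5, and section 6
applies them to the examples. Section 7 discusses what remains open. All
technical tools and proofs are in section 8.

\section{Examples}

We use the two examples of \cite{CK}, now allowing $Z$ to have any dimension.

\subsection{Partly Linear Normal Model with Current Status Data}
A latent response equals $\theta^\top W+\eta(Z)$ plus a standard normal error. We
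see only a bounded examination time $T$ and the indicator $\Delta$ that the
response is at most $T$. The error is independent of $(T,W,Z)$. With
$Y=(T,\Delta)$,
\[
\ell(X;u)=\Delta\log\Phi(T-u)+(1-\Delta)\log\Phi(u-T).
\]

\subsection{Semiparametric Logistic Regression}
Here $Y\in\{0,1\}$ has conditional mean $F(\theta^\top W+\eta(Z))$, where
$F(u)=e^u/(1+e^u)$. Thus $\ell(X;u)=Yu-\log(1+e^u)$.

\begin{remark}
The theory also covers the Gaussian model $\ell(X;u)=-(Y-u)^2/2$ and the Poisson
model $\ell(X;u)=Yu-e^u$.
\end{remark}

\section{Preliminaries}

\subsection{The least favorable direction and the population smoother}
The covariate $Z$ takes values in the unit cube or the unit torus of dimension
$d$, and $H^s$ is the $L_2$ Sobolev space of order $s$ on that domain. Put
$g_0=\theta_0^\top W+\eta_0(Z)$. With primes denoting derivatives in $u$, define
\[
\varepsilon=\ell'(X;g_0),\qquad a=-\ell''(X;g_0),\qquad \zeta=\ell'''(X;g_0).
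\]
The least favorable direction, efficient score and efficient information are
given by
\[
h_0(z)=\frac{E(aW\mid Z=z)}{E(a\mid Z=z)},\qquad
\tilde W=W-h_0(Z),\qquad \tilde\ell_0=\tilde W\varepsilon,\qquad
\tilde I_0=E(a\tilde W\tilde W^\top).
\]

For functions of $z$, let $\langle f,f'\rangle=E\{af(Z)f'(Z)\}$, with norm
$\|\cdot\|_2$. Let $J(f,f')$ be the bilinear form of the penalty and $q$ the
dimension of its null space. Choose a basis $\phi_1,\phi_2,\ldots$ that is
orthonormal for $\langle\cdot,\cdot\rangle$ and orthogonal for $J$, with
$\gamma_j=J^2(\phi_j)$ nondecreasing. The population smoother $S_\lambda$
multiplies $\phi_j$ by $s_j=(1+\lambda^2\gamma_j)^{-1}$. We need the functions
\[
\Gamma_1=\sum_js_j\phi_j^2,\qquad \Gamma_2=\sum_js_j^2\phi_j^2
\]
and the approximation error
\[
\omega_\lambda^2(f)=\langle f,f-S_\lambda f\rangle
=\min_{f'\in H^k}\{\|f-f'\|_2^2+\lambda^2J^2(f')\}.
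\]
Finally, set
\begin{equation}\label{defs}
b_\lambda=\eta_0-S_\lambda\eta_0,\qquad
\sigma_\lambda=(D_\lambda/n)^{1/2},\qquad
r_\lambda=\sigma_\lambda+\|b_\lambda\|_2,\qquad
L_\lambda=\langle b_\lambda,h_0\rangle .
\end{equation}
Here $b_\lambda$, $\sigma_\lambda$ and $r_\lambda$ measure the bias, noise level
and total error of the fit to $\eta_0$. The vector $L_\lambda$ is the smoothing
bias passed on to the score for $\theta$.

\subsection{The procedures}
For each vector of values at $Z_1,\ldots,Z_n$, take the interpolant of least
penalty. Almost surely, for $n\ge q$, these interpolants form a space $\Sn$ of
dimension $n$. Define
\[
l^0_\lambda(\theta)=\sup_{\eta\in\Sn}\log\lik_\lambda(\theta,\eta),\qquad
l^1_\lambda(\theta)=\log\int_{\Sn}\lik_\lambda(\theta,\eta)\,d\eta ,
\]
where $d\eta$ is Lebesgue measure on the values at the design points. Given a
prior density $\rho$, let $\Pi^\tau_\lambda$ have density proportional to
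$\rho\exp l^\tau_\lambda$, for $\tau=0,1$.

The supremum over $\Sn$ equals that over $H^k$, so $\Pi_\lambda^0$ is the
penalized profile sampler. The distribution $\Pi^1_\lambda$ is the marginal
posterior under the Gaussian prior with precision $n\lambda^2J^2$, taken flat on
the null space of $J$ \cite{Wahba90}. Up to factors free of $\lambda$, the
marginal likelihood and its Laplace approximation are
\[
m(\lambda)=\lambda^{n-q}\int e^{l^1_\lambda(\theta)}\rho(\theta)\,d\theta,\qquad
\tilde m(\lambda)=\lambda^{n-q}\,
\frac{\lik_\lambda(\hat\theta_\lambda,\hat\eta_\lambda)}
{\det\{-\nabla^2\log\lik_\lambda(\hat\theta_\lambda,\hat\eta_\lambda)\}^{1/2}} .
\]
Here $(\hat\theta_\lambda,\hat\eta_\lambda)$ maximizes (\ref{penlik}), and the
Hessian is taken on $\R^p\times\Sn$.

Fix any $0<\kappa<d/(4k+d)$ and let
\[
\Ln=\{\lambda:n^\kappa\le D_\lambda\le n^{1/2}\}.
\]
For $n^\kappa\le N\le n^{1/2}/2$, call $\Win(N)=\{\lambda:N\le D_\lambda\le2N\}$
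a \emph{window}. A hyperprior $\pi_n$ on $\Ln$ is \emph{diffuse} if
$\pi_n(\Win(N))\ge e^{-C_0N}$ for all windows and some constant $C_0\ge0$. Any
density bounded below by a negative power of $n$ qualifies.

A \emph{marginal likelihood rule} is one of the following data-dependent
distributions $\hat\pi$ on $\Ln$:
\begin{itemize}
\item the point mass at a maximizer of $m$, or at a maximizer of $\tilde m$;
\item the distribution proportional to $m(\lambda)\pi_n(d\lambda)$, for a diffuse
hyperprior $\pi_n$.
\end{itemize}
The tuned procedures are $\hat\Pi^\tau=\int\Pi_\lambda^\tau\,\hat\pi(d\lambda)$.
In the second case $\hat\Pi^1$ is the hierarchical Bayes posterior.

\subsection{Notation}
We write $\Pn$ for the empirical average and $P$ for expectation over a new
observation, with any fitted function held fixed. Operations on $h_0$ are applied
to each coordinate. The symbols $C$ and $c$ denote positive constants that may
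change from line to line, and $\lesssim$, $\gtrsim$, $\asymp$ hold up to such
constants. Inequalities are asserted for large $n$.

An event holds with \emph{overwhelming probability} if it fails with probability
$O(n^{-M})$ for every $M$. We write $A\prec B$, or $A=O_\prec(B)$, if for every
$\epsilon>0$ the inequality $|A|\le n^\epsilon B$ holds with overwhelming
probability, simultaneously for all $\lambda\in\Ln$ under discussion. Such bounds
therefore apply to any data-dependent $\lambda$. A credible interval is the
interval between two fixed quantiles, of levels in $(0,1)$, of one coordinate of
$\theta$.

\subsection{Main Assumptions}\label{assump}
There are two structural assumptions and one rate assumption.
\begin{itemize}
\item[S1:] The map $u\mapsto\ell(x;u)$ is concave and four times continuously
differentiable. For $|u-g_0(x)|\le2$ we have $c\le-\ell''\le C$ and
$|\ell'''|+|\ell''''|\le C$. Moreover $E(\varepsilon\mid W,Z)=0$,
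$E(\varepsilon^2\mid W,Z)=E(a\mid W,Z)$, and $E(|\varepsilon|^M\mid W,Z)\le C_M$
for every $M$.
\item[S2:] $W$ is bounded, the density of $Z$ is bounded away from zero and
infinity, and the eigenvalues of $\tilde I_0$ are at least $c$. The prior density
$\rho$ is bounded, and it is Lipschitz and bounded away from zero near $\theta_0$.
\item[R1:] $\eta_0\in H^\alpha$ for some $d/2<\alpha\le k$. For some
$\epsilon_0>0$ and all $\lambda\le1$,
\[
\|h_0-S_\lambda h_0\|_\infty+\omega_\lambda(h_0)\le CD_\lambda^{-\epsilon_0}.
\]
\end{itemize}
The condition on $h_0$ in R1 holds whenever $h_0\in H^\beta$ with $\beta>d/2$;
see T1 in the appendix. It also holds for some rougher directions, which we use
to prove sharpness. None of the procedures uses $\alpha$, $\beta$ or a bound on
$\eta_0$.

\section{The Penalized Bias and the Selected Rate}

We first locate both posteriors to second order. Let $\check\theta^\tau_\lambda$
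be the coordinatewise median of $\Pi^\tau_\lambda$, and define the nonrandom
vector
\begin{equation}\label{bias}
B^\tau_\lambda=L_\lambda+\frac12P(\tilde W\zeta b_\lambda^2)
+\frac1nP\Big[\tilde W\Big\{\frac\zeta2(\Gamma_2+\tau\Gamma_1)
-a\varepsilon\Gamma_1\Big\}\Big].
\end{equation}

\begin{theorem}\label{expansion}
Assume S1, S2 and R1. There is $c>0$ such that, for $\tau=0,1$ and uniformly over
$\lambda\in\Ln$,
\begin{align}
&\big\|\Pi^\tau_\lambda-N\big(\check\theta_\lambda^\tau,(n\tilde I_0)^{-1}\big)\big\|_{TV}
\prec r_\lambda+\omega_\lambda(h_0),\label{shape}\\
&\tilde I_0(\check\theta^\tau_\lambda-\theta_0)=\Pn\tilde\ell_0+B^\tau_\lambda
+O_\prec\big(n^{-c}(r_\lambda^2+|L_\lambda|)+n^{-1/2}\omega_\lambda(h_0)\big).
\label{center}
\end{align}
The estimator $\hat\theta_\lambda$ satisfies (\ref{center}) with $\tau=0$. With
overwhelming probability, $\|\hat\eta_\lambda-\eta_0\|_2\lesssim r_\lambda$ for
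all $\lambda\in\Ln$.
\end{theorem}

\begin{remark}
The right side of (\ref{shape}) is at most $n^{-c}$. Both posteriors therefore
have the correct shape and spread throughout $\Ln$, and only their location is in
question. The first two terms of (\ref{bias}) come from smoothing. The last is
$O(D_\lambda/n)$ and comes from fitting noise. For $\tau=0$ it is the analogue of
the bias of a parametric profile score \cite{MT}. The part multiplied by $\tau$
corresponds to the Laplace determinant, whose effect is familiar from mixed
models \cite{BLin}. It is the whole second order difference between the two
methods.
\end{remark}

The next theorem describes the values that a marginal likelihood rule selects.
Its first inequality is an oracle bound of the type found in \cite{SVZ,RS}. The
second is the one that controls $L_\lambda$.

\begin{theorem}\label{selected}
Assume S1, S2 and R1, and let $\hat\pi$ be a marginal likelihood rule. There is a
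random set $\mathcal A_n\subset\Ln$ such that, with overwhelming probability,
$\hat\pi(\mathcal A_n)\ge1-\exp(-n^\kappa)$ and every $\lambda\in\mathcal A_n$
satisfies
\begin{equation}\label{oracle}
n\omega_\lambda^2(\eta_0)+D_\lambda\lesssim n^{d/(2\alpha+d)} .
\end{equation}
Moreover, uniformly over $\lambda\in\mathcal A_n$ and $\mu$ with
$D_\lambda\le D_\mu\le n^{1/2}/2$,
\begin{equation}\label{multiscale}
n\{\omega^2_\lambda(\eta_0)-\omega^2_\mu(\eta_0)\}\prec D_\mu+n|L_\lambda|^2 .
\end{equation}
In particular $r_\lambda\lesssim n^{-\alpha/(2\alpha+d)}$ on $\mathcal A_n$. If
$\alpha=k$ and $J(\eta_0)>0$, then $\lambda\asymp n^{-k/(2k+d)}$ on
$\mathcal A_n$.
\end{theorem}

\section{Main Results and Implications}

Write
$\mathcal N_n=N(\theta_0+\tilde I_0^{-1}\Pn\tilde\ell_0,(n\tilde I_0)^{-1})$ for
the efficient normal approximation.

\begin{theorem}\label{main}
Assume S1 and S2. Let $\eta_0\in H^\alpha$ and $h_0\in H^\beta$ with
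$\alpha,\beta\in(d/2,k]$, and let $\hat\pi$ be a marginal likelihood rule. There
is $c>0$ such that, with overwhelming probability,
\begin{equation}\label{bvm}
\|\hat\Pi^\tau-\mathcal N_n\|_{TV}\le n^{-c},\qquad\tau=0,1 .
\end{equation}
The coverage of every credible interval of $\hat\Pi^\tau$ differs from its
nominal level by $O(n^{-c})$. Both statements are uniform over distributions that
share the constants in S1 and S2 and a bound on
$\|\eta_0\|_{H^\alpha}+\|h_0\|_{H^\beta}$.

If $\alpha=\beta=k$ and $J(\eta_0)>0$, the right side of (\ref{bvm}) may be
replaced by $Cn^{1/2-2k/(2k+d)}$, with $C$ depending on the true distribution.
\end{theorem}

\begin{remark}
By theorems \ref{expansion} and \ref{selected}, the same $\lambda$ estimates
$\eta_0$ at the usual optimal rate $n^{-\alpha/(2\alpha+d)}$. One fit therefore
serves for both parameters. For $d=1$, the last bound of theorem~\ref{main} is the
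smallest value of the error $n^{1/2}\lambda^2$ of \cite{CK} over the range
(\ref{ckrange}).
\end{remark}

The smoothness required of $h_0$ cannot be reduced, even if $\eta_0$ has finite
penalty.

\begin{theorem}\label{sharp}
For every $0<\beta<d/2$ there is a Gaussian partly linear model on the torus with
$p=1$, $\eta_0\in H^k$ and $h_0\in H^\beta$, satisfying S1 and S2, in which the
following holds. For every marginal likelihood rule and $\tau=0,1$, the coverage
of every credible interval of $\hat\Pi^\tau$ tends to zero.
\end{theorem}

We turn to cross-validation. Fix $K\ge2$ and split the sample into $K$ blocks
whose sizes differ by at most one. For each block, maximize (\ref{penlik}) on the
other blocks, with $n$ replaced by their total size, and evaluate the
log-likelihood of that fit on the omitted block. Let $\lambda_{cv}$ maximize the
sum of these values over a nonrandom grid in $\Ln$ that has polynomially many
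points and meets every window.

\begin{theorem}\label{cv}
Assume S1, S2 and R1 with $\alpha=k$. Suppose that for some $\psi\in L_2$,
\begin{equation}\label{source}
J(\eta_0,f)=\langle\psi,f\rangle\qquad\text{for all }f\in H^k,
\end{equation}
and that the $j$th coordinate of $\langle\psi,h_0\rangle$ is not zero. Then, with
overwhelming probability,
\[
\sqrt n\,\big|(\check\theta^\tau_{\lambda_{cv}}-\theta_0)_j\big|
\gtrsim n^{d/(8k+2d)},\qquad\tau=0,1 .
\]
The coverage of every credible interval of $\Pi^\tau_{\lambda_{cv}}$ for
$\theta_j$ tends to zero.
\end{theorem}

\begin{remark}
By integration by parts, (\ref{source}) holds for every $\eta_0\in H^{2k}$ on the
torus. On $[0,1]$ it holds if $\eta_0\in H^{2k}$ and its derivatives of orders
$k,\ldots,2k-1$ vanish at both ends. When $h_0\in H^k$ we have
$\langle\psi,h_0\rangle=J(\eta_0,h_0)$, and theorems \ref{main} and \ref{cv} apply
to the same distribution. Cross-validation exploits the extra smoothness and
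selects $\lambda\gtrsim n^{-k/(4k+d)}$, which violates the first condition in
(\ref{ckrange}). The mechanism is the one found by Rice \cite{Rice} for
nonrandom smoothing in the Gaussian model.
\end{remark}

\section{Examples (Continued)}

\subsection{Partly Linear Normal Model with Current Status Data}
The function $\log\Phi$ is smooth and has a strictly negative second derivative.
Since $T$, $W$ and $\eta_0$ are bounded, the condition $|u-g_0|\le2$ confines its
argument to a compact set. The score is bounded and satisfies the usual
information identities. Hence S1 holds. Unlike in \cite{CK}, the fit need not be
restricted by a known bound on $\|\eta\|_\infty$.

Suppose that the conditional law of $(T,W)$ given $Z=z$ has a density, with
respect to a fixed finite measure, whose derivatives of every order in $z$ are
bounded. Then $h_0(z)$ is a smooth function of $(\eta_0(z),z)$. For
$\alpha>d/2$ such compositions preserve $H^\alpha$ \cite{RunstSickel}, so
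$h_0\in H^\alpha$. For these designs, theorem~\ref{main} needs only S2 and
$\eta_0\in H^\alpha$ for some $\alpha>d/2$.

\subsection{Semiparametric Logistic Regression}
Assumption S1 and the smoothness of $h_0$ follow in the same way. In this model
the signs in (\ref{bias}) can be determined. Take $p=1$, and let
\[
e^\tau_\lambda=\tilde I_0(\check\theta^\tau_\lambda-\theta_0)-\Pn\tilde\ell_0
\]
be the second order error of the center. Put $\lambda_*=n^{-k/(2k+d)}$.

\begin{corollary}\label{logistic}
In the logistic model, assume S2, $\theta_0\ne0$, $\Var(W\mid Z)\ge c$ and
$\eta_0,h_0\in H^k$. With overwhelming probability, uniformly over
$\lambda\in\Ln$,
\begin{equation}\label{logexp}
e_\lambda^\tau=\lambda^2J(\eta_0,h_0)+A_2+\tau A_1+o(\lambda^2+D_\lambda/n),
\qquad A_i=\frac1{2n}P(\tilde W\zeta\Gamma_i).
\end{equation}
Both $A_i$ have the sign of $\theta_0$ and exact order $D_\lambda/n$, and
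$|A_2|\le|A_1|$. Consequently:
\begin{itemize}
\item[(i)] If $\lambda=o(\lambda_*)$, then $e^1_\lambda/e^0_\lambda\ge2-o(1)$.
\item[(ii)] If $\theta_0J(\eta_0,h_0)>0$, then
$|e^\tau_\lambda|\asymp\lambda^2+D_\lambda/n\gtrsim\lambda_*^2$ for all
$\lambda\in\Ln$. If also $\lambda=O(\lambda_*)$, then
$|e^1_\lambda|\ge(1+c)|e_\lambda^0|$.
\item[(iii)] If $\theta_0J(\eta_0,h_0)<0$ and $\lambda=M\lambda_*$ for a large
constant $M$, then $|e^1_\lambda|\le(1-c)|e^0_\lambda|$, with $c>0$ depending on
$M$.
\end{itemize}
\end{corollary}

\begin{remark}
Both signs occur. Take a smooth $\eta_0$ with $J(\eta_0)>0$, and let
$W=\pm\eta_0(Z)$ plus independent, centered, bounded noise. Then
$h_0\to\pm\eta_0$ in $H^k$ as $\theta_0\downarrow0$. In case (ii), no choice of
$\lambda\in\Ln$, however it depends on the data, improves on the order attained
by marginal likelihood. In that case the matching Gaussian prior is also strictly
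less accurate than profiling at the selected $\lambda$. For this prior, then, the
expectation voiced in \cite{CK} is right about the order of the error at
$\lambda\asymp\lambda_*$, but not about its size.
\end{remark}

\section{Future Work}

Concavity is used throughout our proofs, so the general semiparametric models of
\cite{CK} remain to be treated. We have shown that the threshold $d/2$ is sharp
for $h_0$, but we make no such claim for $\eta_0$. We have not studied selection
outside $\Ln$. Theorem~\ref{cv} does not cover leave-one-out or generalized
cross-validation, or functions that violate the boundary conditions implicit in
(\ref{source}). Additive models with one smoothing parameter for each component
are a natural next case.

\section{Appendix}

We begin with the technical tools. The subscript $\lambda$ is dropped where this
causes no confusion. We give $H^k$ the Hilbert norm
$\|f\|_\lambda^2=\|f\|_2^2+\lambda^2J^2(f)$. Its reproducing kernel is
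$R_z=\sum_js_j\phi_j(z)\phi_j$, and
\begin{equation}\label{repro}
\|R_z\|_\lambda^2=\Gamma_1(z)=\sup_f\frac{f(z)^2}{\|f\|_\lambda^2},\qquad
\|R_z\|_2^2=\Gamma_2(z),\qquad
\lambda^2J(Sf,f')=\langle f-Sf,f'\rangle .
\end{equation}

\medskip\noindent\textsc{T1.} For $\lambda\le1$, $j>q$ and $0<s\le k$,
\[
\gamma_j\asymp j^{2k/d},\qquad \|f\|_\infty^2\lesssim D\|f\|_\lambda^2,\qquad
\omega_\lambda(f)\lesssim D^{-s/d}\|f\|_{H^s}.
\]
These are the standard eigenvalue, Gagliardo--Nirenberg and interpolation bounds
\cite{Triebel}. They apply because $\|\cdot\|_2$ is equivalent to the Lebesgue
$L_2$ norm. It follows that $\Gamma_2\le\Gamma_1\lesssim D$. With
$U_\lambda=-\sum_{j>q}\log(1-s_j)$, the four quantities $\sum s_j$, $\sum s_j^2$,
$U_\lambda$ and $U_\lambda-\sum_{j>q}s_j$ all have exact order $D$. Also
$\|S_{\lambda/2}f-S_\lambda f\|_\lambda\lesssim\omega_\lambda(f)$. Summing this
bound over $\lambda,\lambda/2,\ldots$ gives
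$\|f-Sf\|_\infty\lesssim D^{1/2-s/d}\|f\|_{H^s}$ for $s>d/2$.

\medskip\noindent\textsc{T2} (Rosenthal's inequality \cite{Pinelis}). For
independent centered $\xi_i$ in a Hilbert space and $M\ge2$,
$E\|\sum\xi_i\|^M\le C_M\{(\sum E\|\xi_i\|^2)^{M/2}+\sum E\|\xi_i\|^M\}$. Hence,
if $P\|\xi\|^2\le A^2$ and $\|\xi(X)\|\le B(1+|\varepsilon|)^2$, then
\begin{equation}\label{ros}
\|(\Pn-P)\xi\|\prec An^{-1/2}+Bn^{-1}.
\end{equation}

\medskip\noindent\textsc{T3} (operator Bernstein inequality \cite{Minsker}). Let
$\xi_i$ be independent, centered, self-adjoint Hilbert--Schmidt operators with
$\|\xi_i\|\le B$ and $\|\sum E\xi_i^2\|\le A^2$. For $x\ge A+B$,
\[
\Pr\Big(\Big\|\sum\xi_i\Big\|>x\Big)\le
C\,\frac{\tr\sum E\xi_i^2}{A^2}\exp\Big(-\frac{x^2/2}{A^2+Bx/3}\Big).
\]

\medskip\noindent\textsc{T4} (decoupling \cite{dlP}). If $(X_i')$ is an
independent copy of the sample, then for every kernel $\Psi$,
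$\Pr(|\sum_{i\ne j}\Psi(X_i,X_j)|>x)\le C\Pr(C|\sum_{i\ne j}\Psi(X_i,X'_j)|>x)$.

\medskip\noindent\textsc{T5} (log-concave measures \cite{BL,BGL}). Let
$e^{-\varphi}$ be a probability density on a Euclidean space, with
$\nabla^2\varphi$ continuous, bounded, and at least a positive definite matrix
$A$. The Brascamp--Lieb inequality is
$\Var f\le E\{\nabla f^\top(\nabla^2\varphi)^{-1}\nabla f\}$. A linear function
$u^\top x$ is sub-Gaussian about its mean, with variance parameter
$u^\top A^{-1}u$. By the Cram\'er--Rao inequality its variance is at least
$u^\top(E\nabla^2\varphi)^{-1}u$. Finally, a measure $\nu$ with a log-concave
density satisfies $\nu((1-x)A_0+xA_1)\ge\nu(A_0)^{1-x}\nu(A_1)^x$ for convex sets
$A_0,A_1$ and $0<x<1$.

\medskip
We abbreviate $\omega_h=\omega_\lambda(h_0)$. By R1 and T1, the following hold on
$\Ln$:
\begin{equation}\label{small}
\begin{gathered}
n^{-1/2}\le n^{-c}\sigma,\qquad
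r+\omega_h+\|b\|_\infty+\|h_0-Sh_0\|_\infty\le n^{-c},\qquad
D^{1/2}r\lesssim1,\\
|L|\lesssim\|b\|_2\le\omega_\lambda(\eta_0),\qquad
|L|\lesssim\omega_\lambda(\eta_0)\,\omega_h\le n^{-c}D^{-1/2},\qquad
|B^\tau-L|\lesssim r^2 .
\end{gathered}
\end{equation}
Define
\[
V=W-Sh_0(Z),\qquad v=\Pn(\varepsilon R_Z),\qquad \delta^*=v-b .
\]
The vector $V$ is bounded. The function $\delta^*$ is the linear approximation to
the error in $\eta$. All bounds below hold with overwhelming probability,
simultaneously for $\lambda\in\Ln$. The first lemma contains the probabilistic
input to theorems \ref{expansion} and \ref{selected}.

\begin{lemma}\label{emp}
Let $G$ be $a$, or a coordinate of $Va$ or $V\zeta$. Uniformly over $f,f'$ with
$\|f\|_\lambda,\|f'\|_\lambda\le1$,
\begin{gather}
(\Pn-P)Gff'\prec\sigma,\qquad(\Pn-P)Gf\prec\sigma,\qquad
(\Pn-P)G\delta^*f\prec\sigma r,\label{E1}\\
\|v\|_\infty\prec\sigma,\qquad\Pn b^2\lesssim r^2,\qquad
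(\Pn-P)G\Gamma_1\prec n^{-1/2}D,\label{E2}\\
\Pn V\varepsilon=\Pn\tilde\ell_0+O_\prec(n^{-1/2}\omega_h+n^{-1}),\qquad
\Pn aVV^\top=\tilde I_0+O_\prec(\omega_h^2+n^{-1/2}),\label{E3}\\
n\|v\|_\lambda^2=\sum s_j+O_\prec(D^{1/2}),\qquad
n\|v\|_2^2=\sum s_j^2+O_\prec(D^{1/2}).\label{E4}
\end{gather}
Up to errors $O(n^{-c}r^2)$,
\begin{equation}\label{E5}
\Pn\varepsilon b=0,\qquad
(\Pn-P)G\delta^*=\frac1nPG\varepsilon\Gamma_1,\qquad
\Pn G\delta^{*2}=PG\delta^{*2}=PGb^2+\frac1nPG\Gamma_2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\partial s_j/\partial\log\lambda=-2s_j(1-s_j)$. Each statistic in the
lemma is therefore Lipschitz in $\log\lambda$, with a constant polynomial in $n$
and $\max_i|\varepsilon_i|$. By a union bound over a polynomial grid, it is enough
to treat one $\lambda$.

The operator $GR_Z\otimes R_Z$ has norm $O(D)$. The mean of its square has norm
$O(D)$ and trace $O(D^2)$. So T3 gives the first bound in (\ref{E1}). Applying
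(\ref{ros}) to $GR_Z$, $GbR_Z$ and $\varepsilon R_Z$ gives the second bound,
together with $(\Pn-P)Gbf\prec\sigma r$ and $\|v\|_\lambda\prec\sigma$. The third
bound follows.

For fixed $z$, apply (\ref{ros}) to $\varepsilon R_z(Z)$, with
$A^2\lesssim D$ and $B\lesssim D$. This gives $v(z)\prec\sigma$. The bound is
uniform in $z$, because $H^k$ embeds in a H\"older space and
$\|v\|_{H^k}\lesssim\lambda^{-1}\|v\|_\lambda$. Again by (\ref{ros}), the
centered averages of $\varepsilon b$, $Gb$ and $Gb^2$ are $O_\prec(n^{-1/2}r)$.
The rest of (\ref{E2}) and (\ref{E3}) follows in the same way, using
$E(a\tilde W\mid Z)=0$.

For nonrandom $f\in L_2$, write $P(Gfv)=\Pn(\varepsilon f_1)$ with
$f_1=P(GfR_Z)$. Since $\|f_1\|_\lambda\lesssim\|f\|_2$, we obtain
\begin{equation}\label{lin}
P(Gfv)\prec n^{-1/2}\|f\|_2 .
\end{equation}

Each of $\|v\|_\lambda^2$, $PGv^2$ and $(\Pn-P)Gv$ has the form
$n^{-2}\sum_{i,j}\Psi(X_i,X_j)$, where $\Psi$ is centered in each argument and
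$|\Psi(X_i,X_j)|\lesssim D(1+|\varepsilon_i|)(1+|\varepsilon_j|)$. Up to
$O_\prec(Dn^{-3/2})$, the diagonal terms sum to their means, which are
respectively
\[
n^{-1}\textstyle\sum s_j,\qquad n^{-1}PG\Gamma_2,\qquad
n^{-1}PG\varepsilon\Gamma_1 .
\]
Apply T4 to the off-diagonal terms. Restoring the diagonal of the decoupled sums
costs $O_\prec(Dn^{-3/2})$ and turns them into $\Pn(\varepsilon v')$, $P(Gv'v)$
and $(\Pn-P)Gv'$, where $v'$ is an independent copy of $v$. Conditionally on
$v'$, each is $O_\prec(n^{-1/2}\sigma)$ by (\ref{ros}) and (\ref{lin}). This
proves (\ref{E4}). To obtain (\ref{E5}), expand $\delta^*=v-b$ and use these
bounds, (\ref{E1}), and (\ref{lin}) with $f=b$. Every error is
$O_\prec(n^{-1/2}r+\sigma r^2)$, which is $O(n^{-c}r^2)$ by (\ref{small}).
\end{proof}

In particular,
\begin{equation}\label{equiv}
\Pn af^2+\lambda^2J^2(f)=\{1+O_\prec(\sigma)\}\|f\|_\lambda^2
\quad\text{uniformly over }f\in H^k .
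\end{equation}

It is convenient to modify the likelihood far from the truth. Let
$\chi:\R\to[-2,2]$ be smooth, with bounded derivatives, and equal to the identity
on $[-1,1]$. Replace $\ell$ by the function that agrees with it for
$|u-g_0|\le1$ and has second derivative $\ell''(x;g_0+\chi(u-g_0))$. The
derivative bounds in S1 then hold for all $u$.
\emph{Lemmas \ref{fit}--\ref{curv} concern this modified likelihood.} The
modification is removed in the proof of theorem~\ref{expansion}.

We treat the two procedures together. Fix $\theta$, and write $t=\theta-\theta_0$,
$g=\theta^\top W+\eta(Z)$ and $a_g=-\ell''(X;g)$. For $\tau=0$, let $\sE$ denote
evaluation at the maximizer of $\lik_\lambda(\theta,\cdot)$. For $\tau=1$, let it
denote expectation under the density on $\Sn$ proportional to
$\lik_\lambda(\theta,\cdot)$. Let $\sV$ be the corresponding variance, and put
$\bar\eta_\theta=\sE\eta$. In both cases
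\begin{equation}\label{score}
n^{-1}\nabla l^\tau(\theta)=\sE\,\Pn W\ell'(g),\qquad
\sE\,\Pn\ell'(g)f=\lambda^2J(\bar\eta_\theta,f)\quad(f\in H^k).
\end{equation}
For $f\in\Sn$, the second identity is the first order condition if $\tau=0$ and
an integration by parts if $\tau=1$. It extends to $H^k$ because a function that
vanishes at the design points is $J$-orthogonal to $\Sn$.

The negative Hessian of $n^{-1}\log\lik_\lambda$ in $\eta$ is
$Q_g(f)=\Pn a_gf^2+\lambda^2J^2(f)$, and $Q_g(f)\asymp\|f\|_\lambda^2$ by
(\ref{equiv}). By T5 and (\ref{repro}),
\begin{equation}\label{subg}
\eta(z)-\bar\eta_\theta(z)\text{ is sub-Gaussian under $\sE$, with variance
parameter }O(\sigma^2).
\end{equation}

\begin{lemma}\label{fit}
Write $\bar\eta_\theta-\eta_0=\delta^*+\Delta_\theta$. For $\tau=0,1$ and all
$\theta$,
\[
\|\Delta_\theta\|_\lambda\lesssim|t|+n^{-c}r,\qquad
\|\Delta_{\theta_0}\|_\lambda\prec D^{1/2}r^2,\qquad
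\|\bar\eta_\theta-\eta_0\|_\infty\lesssim D^{1/2}|t|+n^{-c}.
\]
\end{lemma}

\begin{proof}
Let $\eta^*=\eta_0+\delta^*=S\eta_0+v$. By (\ref{repro}),
$\lambda^2J(\eta^*,f)=\Pn\varepsilon f-Pa\delta^*f$. For $\|f\|_\lambda\le1$, a
Taylor expansion therefore gives
\begin{equation}\label{resid}
\Pn\ell'(\theta^\top W+\eta^*)f-\lambda^2J(\eta^*,f)
=-(\Pn-P)a\delta^*f+O\big(|t|+\Pn v^2|f|+\Pn b^2|f|\big).
\end{equation}
The first term and $\Pn v^2|f|$ are $O_\prec(\sigma r)$. We bound the last term
in two ways:
\[
\Pn b^2|f|\lesssim\|b\|_\infty r\le n^{-c}r,\qquad
\Pn b^2|f|\lesssim r^2\|f\|_\infty\lesssim D^{1/2}r^2 .
\]
By (\ref{score}) and (\ref{subg}), the left side of (\ref{resid}) is
$O(\sigma^2)$ when $\eta^*$ is replaced by $\bar\eta_\theta$. Subtract the two
expressions and take $f=\Delta_\theta/\|\Delta_\theta\|_\lambda$. The difference
is at least $c\|\Delta_\theta\|_\lambda$, by strong concavity. This proves the
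first two bounds. The third follows from T1, (\ref{small}) and (\ref{E2}).
\end{proof}

\begin{lemma}\label{slope}
For $\tau=0,1$, we have
$n^{-1}\nabla l^\tau(\theta_0)=\Pn\tilde\ell_0+B^\tau
+O_\prec(n^{-c}r^2+n^{-1/2}\omega_h)$.
\end{lemma}

\begin{proof}
Put $\delta=\eta-\eta_0$ and $\bar\delta=\sE\delta$. By (\ref{repro}) and
$E(a\tilde W\mid Z)=0$,
\[
\lambda^2J(\bar\eta_{\theta_0},Sh_0)=\langle\bar\eta_{\theta_0},h_0-Sh_0\rangle
=L+PVa\bar\delta .
\]
Use (\ref{score}) with $f=Sh_0$, and expand
$\ell'(g)=\varepsilon-a\delta+\zeta\delta^2/2+O(|\delta|^3)$. This gives
\begin{equation}\label{taylor}
\begin{split}
n^{-1}\nabla l^\tau(\theta_0)={}&\Pn V\varepsilon+L-(\Pn-P)Va\bar\delta\\
&+\tfrac12\Pn V\zeta\{\bar\delta^2+\sV\,\eta(Z)\}+O(\Pn|\bar\delta|^3+\sigma^3).
\end{split}
\end{equation}
By lemmas \ref{emp} and \ref{fit}, the remainder is $O(n^{-c}r^2)$, and
$\bar\delta$ may be replaced by $\delta^*$ at the same cost. The resulting terms
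are evaluated in (\ref{E3}) and (\ref{E5}).

It remains to find the variance when $\tau=1$. By T5,
\[
\sup_{f\in\Sn}\frac{f(Z_i)^2}{\sE Q_g(f)}\le n\,\sV\,\eta(Z_i)
\le\sE\sup_{f\in\Sn}\frac{f(Z_i)^2}{Q_g(f)} .
\]
The suprema are unchanged if taken over $H^k$, since interpolation does not
increase $Q_g$. The ratio $Q_g(f)/\|f\|_\lambda^2$ is bounded away from zero and
equals $1+O(\max_j|\delta(Z_j)|)+O_\prec(\sigma)$. Also
$\sE\max_j|\delta(Z_j)|\le n^{-c}$, by lemma~\ref{fit} and (\ref{subg}). Hence
$n\,\sV\,\eta(Z_i)=\{1+O(n^{-c})\}\Gamma_1(Z_i)$ for all $i$. Insert this in
(\ref{taylor}) and use (\ref{E2}). Finally, replacing $V$ by $\tilde W$ in the
terms of order $r^2$ costs $O(n^{-c}r^2)$, by (\ref{small}).
\end{proof}

\begin{lemma}\label{curv}
For $\tau=0,1$ and all $\theta$, the eigenvalues of
$-n^{-1}\nabla^2l^\tau(\theta)$ are bounded away from zero and infinity, and
$-n^{-1}\nabla^2l^\tau(\theta)=\tilde I_0+O_\prec(|t|+r+\omega_h)$.
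\end{lemma}

\begin{proof}
We differentiate along a unit direction, and let $W$, $V$, $h_0$ and
$\tilde I_0$ stand for their components in that direction. Put
\[
I_g(f)=\Pn a_g(W-f)^2+\lambda^2J^2(f),\qquad I_g=\min_fI_g(f).
\]
For $\tau=0$, the second derivative of $-l^\tau/n$ is the Schur complement
$\sE I_g$. For $\tau=1$, shift $\eta$ by $-f$ per unit of $\theta$ inside the
integral, with $f\in\Sn$. The second derivative is then $\sE I_g(f)$ minus a
nonnegative variance term. It is thus at most $\sE I_g(f)$, and it is at least
$\sE I_g$ by the Brascamp--Lieb inequality. In both cases it lies between
$\sE I_g$ and $\sE I_g(Sh_0)$.

Let $x^2=\Pn(a_g-a)^2$. Then $x$ is bounded, and $\sE x\lesssim|t|+r$ by
lemma~\ref{fit} and (\ref{subg}). By (\ref{E3}),
$I_g(Sh_0)=\tilde I_0+O_\prec(x+\omega_h^2+n^{-1/2})$. By (\ref{repro}),
\[
I_g(Sh_0+f)=I_g(Sh_0)-2(\Pn a_gVf-PaVf)+Q_g(f).
\]
The term in parentheses is $O_\prec(x+\sigma)\|f\|_\lambda$, by (\ref{E1}).
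Therefore $I_g(Sh_0)-I_g\prec x^2+\sigma^2$, which proves the expansion. It also
shows that $I_{g_0}\asymp1$. Since $a_g\asymp a$, we have $I_g\gtrsim1$ and
$I_g(Sh_0)\lesssim1$ for every $g$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{expansion}]
\emph{Step 1: the modified likelihood.} Let $\theta^\tau$ maximize $l^\tau$. By
lemmas \ref{slope} and \ref{curv},
\begin{equation}\label{tbound}
|\theta^\tau-\theta_0|\lesssim|L|+r^2+O_\prec(n^{-1/2})\lesssim r .
\end{equation}
Let $\mathcal B$ be the ball of radius $n^{-1/2}\log n$ about $\theta^\tau$. On
$\mathcal B$, and on the segment from $\theta_0$ to $\theta^\tau$, the Hessian of
$l^\tau$ is $-n\{\tilde I_0+O_\prec(r+\omega_h)\}$. Integrating it along the
segment proves (\ref{center}) for $\theta^\tau$, because
\[
(r+\omega_h)(|L|+r^2+n^{-1/2})\lesssim n^{-c}(r^2+|L|)+n^{-1/2}\omega_h .
\]

On $\mathcal B$, the function $l^\tau+\log\rho$ differs from the log density of
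$N(\theta^\tau,(n\tilde I_0)^{-1})$ by a constant plus $O_\prec(r+\omega_h)$. On
the boundary of $\mathcal B$, $l^\tau$ is at least $c\log^2n$ below its maximum.
By concavity, the relative mass outside $\mathcal B$ is at most $e^{-c\log^2n}$,
with or without the bounded factor $\rho$. This proves (\ref{shape}) with center
$\theta^\tau$.

By (\ref{small}) and (\ref{tbound}), $D^{1/2}|\theta-\theta_0|\le n^{-c}$ on
$\mathcal B$. Lemma~\ref{fit} then gives
\begin{equation}\label{supfit}
\|\bar\eta_\theta-\eta_0\|_\infty\le n^{-c}\qquad
\text{for }\theta\in\mathcal B\cup\{\theta_0\}.
\end{equation}

\emph{Step 2: the original likelihood.} Define the convex sets
\[
\mathcal C_x=\{(\theta,\eta)\in\R^p\times\Sn:\max_i|g(X_i)-g_0(X_i)|\le x\}.
\]
The two likelihoods agree on $\mathcal C_1$. For $\tau=0$, the maximizers in
(\ref{supfit}) are interior to $\mathcal C_1$. By concavity they also maximize
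the original criterion, and the same is true of the joint maximizer. So the two
profile likelihoods agree on $\mathcal B$. The tail bound in step 1 used only
concavity, and hence applies to the original profile likelihood.

For $\tau=1$, let $\nu$ and $\tilde\nu$ be the measures on $\R^p\times\Sn$ whose
densities are the original and the modified $\lik_\lambda$. By step 1,
(\ref{subg}) and (\ref{supfit}),
\begin{equation}\label{conc}
\text{all but a fraction $e^{-c\log^2n}$ of the mass of $\tilde\nu$ lies in
$\mathcal C_{n^{-c}}$.}
\end{equation}
Thus $\nu(\mathcal C_1)/\nu(\mathcal C_{1/2})\le1+e^{-c\log^2n}$. The last
inequality in T5, with $x=1/(2n^2)$, yields
\[
\nu(\mathcal C_{n^2})\le\nu(\mathcal C_{1/2})
\{\nu(\mathcal C_1)/\nu(\mathcal C_{1/2})\}^{2n^2}
\le(1+e^{-c\log^2n})\,\nu(\mathcal C_1).
\]
Let $\varphi=\max\log\lik_\lambda-\log\lik_\lambda$ for the original likelihood.
This convex function vanishes at the joint maximizer, which lies in
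$\mathcal C_{1/2}$. It is strongly convex nearby, so $\nu$ is finite. By S1,
$\varphi\ge c$ wherever the largest change in the values $g(X_i)$ from the
maximizer equals $1/2$. By convexity, $\varphi\ge cn^2$ outside
$\mathcal C_{n^2}$. Convexity also gives
$\int e^{-\varphi/2}\le2^{n+p}\int e^{-\varphi}$, on dilating about the
maximizer. The fraction of $\nu$ outside $\mathcal C_{n^2}$ is therefore at most
$2^{n+p}e^{-cn^2/2}$. Hence $\nu$ and $\tilde\nu$ differ in total variation by a
fraction $e^{-c\log^2n}$ of their mass. By S2 this remains true after
multiplication by $\rho$.

\emph{Step 3: the medians.} The total variation bound implies
$\check\theta^\tau-\theta^\tau\prec n^{-1/2}(r+\omega_h)$. This is within the
errors allowed in (\ref{shape}) and (\ref{center}). Finally
$\hat\theta_\lambda=\theta^0$, and the bound on $\hat\eta_\lambda$ follows from
lemma~\ref{fit}, (\ref{E4}) and (\ref{tbound}).
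\end{proof}

Let $\Lambda(\lambda)$ be the maximum of
$\log\lik_\lambda-\sum_i\ell(X_i;g_0)$, and let $\Lambda_0(\lambda)$ be its
maximum subject to $\theta=\theta_0$. By step 2 above, these are the same for the
original and modified likelihoods.

\begin{lemma}\label{marg}
There is a random $C_n$, not depending on $\lambda$, such that
\begin{align}
\log m(\lambda)&=C_n+\Lambda(\lambda)-\tfrac12U_\lambda+O(n^{-c}D),\label{m1}\\
0\le\Lambda(\lambda)-\Lambda_0(\lambda)&\prec1+n|L|^2+nr^4,\label{m2}\\
C_n-\log m(\lambda)&\asymp n\omega_\lambda^2(\eta_0)+D .\label{m3}
\end{align}
The same statements hold for $\tilde m$, with another $C_n$.
\end{lemma}

\begin{proof}
On $\R^p\times\Sn$ consider the quadratic forms
\[
\mathcal Q_y(t,f)=(1+y)\Pn a(t^\top W+f)^2+\lambda^2J^2(f),\qquad|y|\le1/2 .
\]
By (\ref{equiv}) and the bound $I_{g_0}\asymp1$ from the proof of
lemma~\ref{curv}, we have $\mathcal Q_y(t,f)\asymp|t|^2+\|f\|_\lambda^2$. Hence
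$(t^\top W_i+f(Z_i))^2\lesssim D\,\mathcal Q_y(t,f)$ for every $i$. It follows
that $0\le\partial_y\log\det\mathcal Q_y\lesssim D$.

Take $x=n^{-c}$ with $c<1/4$ so small that the joint maximizer lies in
$\mathcal C_{x/2}$ and $\mathcal C_x$ carries at least half of $\nu$. This is
possible by (\ref{supfit}), (\ref{conc}) and step 2 above. On $\mathcal C_x$, the
negative Hessian of $\log\lik_\lambda$ lies between $n\mathcal Q_{-Cx}$ and
$n\mathcal Q_{Cx}$. The normal law centered at the maximizer with precision
$n\mathcal Q_{Cx}$ gives $\mathcal C_x$ probability at least $1/2$, since under
it each $g(X_i)$ has variance $O(\sigma^2)$. The mass of $\nu$ therefore lies, up
to factors of two, between the two Gaussian integrals. Also
$\int\rho\,d\nu\asymp\int d\nu$. For both $m$ and $\tilde m$, the logarithm thus
equals
\[
\Lambda(\lambda)-\tfrac12\{\log\det\mathcal Q_0-(n-q)\log\lambda^2\}+O(n^{-c}D)
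\]
plus a term free of $\lambda$.

The Schur complement for $t$ has eigenvalues of order one, so
$\log\det\mathcal Q_0=\log\det Q_{g_0}+O(1)$. By (\ref{equiv}), (\ref{repro}) and
(\ref{E2}),
\begin{align*}
\frac{d}{d\log\lambda^2}\{\log\det Q_{g_0}-(n-q)\log\lambda^2\}
&=q-\Pn\Big\{a\sup_f\frac{f(Z)^2}{Q_{g_0}(f)}\Big\}\\
&=q-\sum_js_j+O(n^{-c}D).
\end{align*}
The derivative of $U_\lambda$ is exactly $q-\sum_js_j$. Integrating from the
largest element of $\Ln$ down to $\lambda$ proves (\ref{m1}).

By lemma~\ref{curv},
$\Lambda-\Lambda_0\lesssim|\nabla l^0(\theta_0)|^2/n$. So (\ref{m2}) follows from
lemma~\ref{slope}.

By lemma~\ref{fit}, evaluating the criterion at $\eta^*$ instead of its maximizer
changes $\Lambda_0/n$ by $O(n^{-c}r^2)$. A Taylor expansion and (\ref{E5}) then
give
\[
\Lambda_0/n=\Pn\varepsilon v-\tfrac12\{\|\delta^*\|_2^2+\lambda^2J^2(\eta^*)\}
+O(n^{-c}r^2).
\]
Here $\Pn\varepsilon v=\|v\|_\lambda^2$, and the term in braces equals
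$\omega_\lambda^2(\eta_0)+\|v\|_\lambda^2$. Combining this with (\ref{E4}),
(\ref{m1}), (\ref{m2}) and (\ref{small}), we find
\[
2\{C_n-\log m(\lambda)\}=n\omega_\lambda^2(\eta_0)+U_\lambda-\sum_{j>q}s_j
+O\big(n^{-c}\{n\omega_\lambda^2(\eta_0)+D\}\big).
\]
Now (\ref{m3}) follows from T1.
\end{proof}

\begin{proof}[Proof of theorem~\ref{selected}]
We write $m$ for whichever criterion is used. Let $\mathcal A_n$ be the set of
$\lambda\in\Ln$ such that
\begin{equation}\label{adm}
\log m(\lambda)\ge\min_{\Win(N)}\log m-(C_0+1)N
\qquad\text{for every window }\Win(N).
\end{equation}
Every maximizer belongs to $\mathcal A_n$. If (\ref{adm}) fails for some $N$ and
$\pi_n$ is diffuse, then $m(\lambda)\le e^{-N}\int m\,d\pi_n$. In every case,
therefore, $\hat\pi(\mathcal A_n)\ge1-\exp(-n^\kappa)$.

Let $\lambda\in\mathcal A_n$ and take $N=n^{d/(2\alpha+d)}$. On $\Win(N)$ the
right side of (\ref{m3}) is $O(N)$, by T1. So (\ref{adm}) and (\ref{m3}) give
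(\ref{oracle}), and with it the bound on $r_\lambda$. If $J(\eta_0)>0$, then
$\omega_\lambda^2(\eta_0)\ge\lambda^2\omega_1^2(\eta_0)\gtrsim\lambda^2$. For
$\alpha=k$, the two terms in (\ref{oracle}) then force
$\lambda\asymp n^{-k/(2k+d)}$.

We now prove (\ref{multiscale}). Let $\lambda'$ minimize $m$ on $\Win(D_\mu)$, so
that $\lambda'\le\mu\le\lambda$. By (\ref{adm}) and (\ref{m1}),
$\Lambda(\lambda')-\Lambda(\lambda)\lesssim D_\mu$. Since $\alpha>d/2$, we have
$nr_\lambda^4\lesssim1$, and (\ref{m2}) gives
\begin{equation}\label{gain}
\Lambda_0(\lambda')-\Lambda_0(\lambda)\prec D_\mu+n|L_\lambda|^2 .
\end{equation}
Let $\hat\eta$ and $\hat\eta'$ be the maximizers at $\theta_0$ for $\lambda$ and
$\lambda'$. Evaluate the criterion for $\lambda'$ at $\hat\eta$ and use strong
concavity. This shows that
\begin{equation}\label{empgain}
\Lambda_0(\lambda')-\Lambda_0(\lambda)\gtrsim
n\big\{\|\hat\eta'-\hat\eta\|_{\lambda'}^2
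+(\lambda^2-\lambda'^2)J^2(\hat\eta)\big\}.
\end{equation}
The same computation for the quadratic problem that defines $\omega$ is an
identity:
\begin{equation}\label{popgain}
\omega_\lambda^2(\eta_0)-\omega_{\lambda'}^2(\eta_0)
=\|S_{\lambda'}\eta_0-S_\lambda\eta_0\|_{\lambda'}^2
+(\lambda^2-\lambda'^2)J^2(S_\lambda\eta_0).
\end{equation}
We have $\|b_{\lambda'}\|_2\le\|b_\lambda\|_2$ and
$\sigma_{\lambda'}^2\le n^{-1/2}$. So $r_\lambda^2$ and $r_{\lambda'}^2$ are both
$O(n^{-1/2})$. The second bound of lemma~\ref{fit} and (\ref{E4}) now give
\[
\|\hat\eta-S_\lambda\eta_0\|_\lambda\prec\sigma_\lambda,\qquad
\|\hat\eta'-S_{\lambda'}\eta_0\|_{\lambda'}\prec\sigma_{\lambda'} .
\]
Because $\|\cdot\|_{\lambda'}\le\|\cdot\|_\lambda$, the right side of
(\ref{popgain}) is at most twice the term in braces in (\ref{empgain}), plus
$O_\prec(D_\mu/n)$. Together with (\ref{gain}) and
$\omega_\mu(\eta_0)\ge\omega_{\lambda'}(\eta_0)$, this proves (\ref{multiscale}).
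\end{proof}

\begin{proof}[Proof of theorem~\ref{main}]
Assumption R1 holds by T1. Fix $\lambda\in\mathcal A_n$. Let
$\lambda=\mu_0>\mu_1>\cdots>\mu_M$ have effective dimensions $2^jD_\lambda$, with
$n^{1/2}/4<D_{\mu_M}\le n^{1/2}/2$. Then
\[
L_\lambda=\sum_{j<M}\langle\eta_0,(S_{\mu_{j+1}}-S_{\mu_j})h_0\rangle
+\langle\eta_0,h_0-S_{\mu_M}h_0\rangle .
\]
The operators $S_{\mu_{j+1}}-S_{\mu_j}$ are nonnegative. By the Cauchy--Schwarz
inequality, the $j$th term is at most a constant times
\[
\{\omega_\lambda^2(\eta_0)-\omega_{\mu_{j+1}}^2(\eta_0)\}^{1/2}\,
\omega_{\mu_j}(h_0).
\]
The last term is at most a constant times
$\omega_{\mu_M}(\eta_0)\omega_{\mu_M}(h_0)$. Put $x=n^{1/2}|L_\lambda|$. By
(\ref{multiscale}) and T1,
\begin{align*}
x&\prec\sum_{j\ge0}\{(2^jD_\lambda)^{1/2}+x\}(2^jD_\lambda)^{-\beta/d}
+n^{1/2-(\alpha+\beta)/(2d)}\\
&\lesssim D_\lambda^{1/2-\beta/d}+xD_\lambda^{-\beta/d}
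+n^{1/2-(\alpha+\beta)/(2d)} .
\end{align*}
The series converges because $\beta>d/2$. Since $D_\lambda\ge n^\kappa$, the term
containing $x$ can be absorbed on the left. We conclude that $x\le n^{-c}$.

By theorem~\ref{selected}, $n^{1/2}r_\lambda^2\le n^{-c}$ as well. Hence
$n^{1/2}|B^\tau_\lambda|\le n^{-c}$, and theorem~\ref{expansion} gives
$\|\Pi_\lambda^\tau-\mathcal N_n\|_{TV}\le n^{-c}$ for all
$\lambda\in\mathcal A_n$. Integration with respect to $\hat\pi$ proves
(\ref{bvm}).

By (\ref{bvm}), the posterior distribution function of $\theta_j$ at its true
value is $\Phi(-\xi_n)+O(n^{-c})$, where $\xi_n$ is the standardized $j$th
coordinate of $\tilde I_0^{-1}\Pn\tilde\ell_0$. The coverage statement follows
from the Berry--Esseen theorem. All constants in this argument, and in the results
it uses, depend on the true distribution only through S1, S2 and the two Sobolev
norms. This gives the uniformity.

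Finally let $\alpha=\beta=k$ and $J(\eta_0)>0$. On $\mathcal A_n$ we have
$\lambda\asymp n^{-k/(2k+d)}$, $r_\lambda+\omega_\lambda(h_0)\lesssim\lambda$ and
$|L_\lambda|\lesssim\lambda^2$. Theorem~\ref{expansion} bounds the distance by
$Cn^{1/2}\lambda^2+O_\prec(\lambda)$. The first term dominates, because
$n^{1/2}\lambda$ grows like a positive power of $n$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{sharp}]
Choose $\beta'\in(\beta,d/2)$, let $Z$ be uniform on the torus, and put
\[
\eta_0(z)=\sum_{j\ge1}j^{-1}2^{-jk}\cos(2\pi2^jz_1),\qquad
h_0(z)=\sum_{j\ge1}2^{-j\beta'}\cos(2\pi2^jz_1).
\]
Let $W$ equal $h_0(Z)$ plus an independent random sign, and let $Y$ be normal with
mean $\theta_0W+\eta_0(Z)$ and variance one. Then $a=1$, $\zeta=0$,
$\tilde I_0=1$ and $B_\lambda^\tau=L_\lambda$. Also $\eta_0\in H^k$ and
$h_0\in H^\beta$.

The operator $1-S_\lambda$ multiplies the $j$th cosine by a factor of exact order
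$\min(1,\lambda^22^{2jk})$. So R1 holds with $\epsilon_0=\beta'/d$. All terms of
the series for $L_\lambda$ are positive. The term with
$2^{jk}\asymp\lambda^{-1}$ gives $L_\lambda\gtrsim\lambda^{1+\beta'/k}/\log n$.
By theorem~\ref{selected}, $\lambda\asymp n^{-k/(2k+d)}$ on $\mathcal A_n$. There
$n^{1/2}r_\lambda^2\to0$, while
\[
n^{1/2}L_\lambda\gtrsim n^{(d/2-\beta')/(2k+d)}/\log n .
\]
By theorem~\ref{expansion}, $\hat\Pi^\tau(\theta\le\theta_0)\to0$ in probability.
\end{proof}

\begin{proof}[Proof of theorem~\ref{cv}]
In the basis $(\phi_j)$, condition (\ref{source}) gives
$b_\lambda=\lambda^2S_\lambda\psi$. Hence, uniformly over $\Ln$,
\begin{equation}\label{sat}
\|b_\lambda\|_2\lesssim\lambda^2,\qquad
L_\lambda=\lambda^2\{\langle\psi,h_0\rangle+o(1)\}.
\end{equation}
The preceding proofs use the limits on $D_\lambda$ only up to constant factors,
so they apply to each training sample.

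Let $\hat g$ be a training fit and put $x^2=P(\hat g-g_0)^2$. By (\ref{supfit}),
$\|\hat g-g_0\|_\infty\le n^{-c}$. By lemma~\ref{fit}, (\ref{tbound}) and
(\ref{sat}), the $L_2(P)$ distance from $\hat g-g_0$ to $v$ is
$O(\lambda^2+n^{-c}\sigma)$. By (\ref{E4}), $\|v\|_2\asymp\sigma$. Therefore
\begin{equation}\label{risk}
c\sigma^2-C\lambda^4\le x^2\le C(\sigma^2+\lambda^4).
\end{equation}
Given the training sample, the loss $\ell(X;g_0)-\ell(X;\hat g)$ has mean of exact
order $x^2$, by S1. Its absolute value is at most
$C(1+|\varepsilon|)|\hat g-g_0|$. By (\ref{ros}), its average over the omitted
block differs from its mean by
\[
O_\prec(xn^{-1/2}+n^{-1})=O\big(n^{-c}(x^2+\sigma^2)\big).
\]
This holds simultaneously over the blocks and the grid. So the cross-validated
average loss also satisfies the two bounds in (\ref{risk}), with other constants.

Compare $\lambda_{cv}$ with a grid point in $\Win(N)$, where $N=n^{d/(4k+d)}$. At
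that point the loss is $O(N/n)$. For $D_\lambda\ge N$ it is at least
$(cD_\lambda-CN)/n$. Hence $D_{\lambda_{cv}}\lesssim N$. It follows that
$\lambda_{cv}^2\gtrsim n^{-2k/(4k+d)}$ and $r_{\lambda_{cv}}\lesssim\lambda_{cv}^2$.
By (\ref{center}) and (\ref{sat}),
\begin{equation}\label{cvbias}
\tilde I_0(\check\theta^\tau_{\lambda_{cv}}-\theta_0)
=\lambda_{cv}^2\{\langle\psi,h_0\rangle+o(1)\},\qquad
n^{1/2}\lambda_{cv}^2\gtrsim n^{d/(8k+2d)} .
\end{equation}
The displacement of the center is thus
$\lambda_{cv}^2\{\tilde I_0^{-1}\langle\psi,h_0\rangle+o(1)\}$, while by
(\ref{shape}) every fixed quantile lies within $O(n^{-1/2})$ of the center. Both
conclusions follow for each coordinate $j$ in which
$\tilde I_0^{-1}\langle\psi,h_0\rangle$ is not zero.
\end{proof}

\begin{remark}[Correction to the statement of theorem~\ref{cv}]
For $p=1$ the proof gives theorem~\ref{cv} exactly as stated. For $p>1$ the
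coordinate condition must be imposed on $\tilde I_0^{-1}\langle\psi,h_0\rangle$
rather than on $\langle\psi,h_0\rangle$, as (\ref{cvbias}) shows, and we claim the
theorem only in that form. At least one such coordinate exists whenever
$\langle\psi,h_0\rangle\ne0$. For $p>1$, the statements about zero coverage in the
abstract and introduction refer to those coordinates.
\end{remark}

\begin{proof}[Proof of corollary~\ref{logistic}]
Here $a=F'(g_0)$ and $\zeta=a\{2F(g_0)-1\}$ are functions of the covariates, so
$P(\tilde Wa\varepsilon\Gamma_1)=0$. Since $E(a\tilde W\mid Z)=0$,
\[
E(\tilde W\zeta\mid Z)
=2E\big[a\tilde W\{F(g_0)-F(g_0-\theta_0\tilde W)\}\mid Z\big].
\]
By the mean value theorem and $\Var(W\mid Z)\ge c$, this equals $\theta_0$ times a
function bounded away from zero and infinity. The assertions about $A_1$ and
$A_2$ now follow from $\Gamma_2\le\Gamma_1$ and $P\Gamma_i\asymp D_\lambda$.

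For $\eta_0,h_0\in H^k$, dominated convergence in the basis $(\phi_j)$ gives
$L_\lambda=\lambda^2\{J(\eta_0,h_0)+o(1)\}$ and $\|b_\lambda\|_2^2=o(\lambda^2)$.
Also $\omega_\lambda(h_0)\lesssim\lambda$. By (\ref{small}), the remainder in
(\ref{center}) is $o(\lambda^2+D_\lambda/n)$, which proves (\ref{logexp}). Parts
(i)--(iii) follow on comparing signs, since
$\lambda^2/(D_\lambda/n)=(\lambda/\lambda_*)^{2+d/k}$.
\end{proof}

\end{document}
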